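# Ranking Suffices for Minimum-Entropy Crowdsourcing: A Dichotomy for Worker Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform without ground truth can judge a committee of workers by the empirical entropy of their answers. Entropy is a property of the whole committee, yet selection algorithms rank workers individually. We ask for which rewards the best committee is the top of a linear ranking, and we answer this for all functions of the vote counts, allowing arbitrary worker costs or exploration bonuses. Ranking suffices if and only if the second differences of the reward are squared Euclidean distances between answers. Entropy meets this condition. Hence, with $W$ workers and a fixed number $p$ of answers, a minimum-entropy committee lies in an explicit list of $O(W^{p-1})$ candidates and can be found in polynomial time. If the condition fails at even one vote count for committees of size $N$, selection encodes Partition on $\lfloor N/p\rfloor$ numbers. In particular, maximizing agreement with the plurality is NP-hard with three answers, and with four answers it is NP-hard even without costs or bonuses.**

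## I. Introduction

Crowdsourcing platforms must often choose workers without knowing any correct answers. Song and Jin [1] proposed choosing the $N$ workers whose answers have the least expected empirical entropy. Their ME-UCB algorithm gives each worker an index, made of a leave-one-out reward and an exploration bonus, and hires the top $N$. Its guarantee is relative to a $1-1/e$ fraction of the optimum. They treat the optimum itself as out of reach, even on a binary dataset with 164 workers.

This design raises a question that comes before any learning. A worker's contribution to entropy depends on who else is hired. *Is the best committee nevertheless the top of a ranking by a linear score? If so, which other measures of agreement share this property?*

The answer would be classical if the objective were a convex function of the committee's average answer distribution. However, that average does not determine the expected empirical entropy. Take four binary workers who give the first answer with probabilities $1, 0.5, 0.3, 0.3$, and let $N=2$. The first pair has the average distribution of least entropy. The last pair has the least expected empirical entropy, as it agrees with probability $0.58$ rather than $0.5$. Convexity of the reward is not enough either: we show that the plurality count, which is convex, gives an NP-hard problem.

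Our contributions are the following.

- We characterize the rewards for which ranking suffices (Theorems 1 and 3). We call them *Euclidean*. Negative entropy is Euclidean for every alphabet and committee size.
- For any fixed alphabet, we give a polynomial-time algorithm for all Euclidean rewards (Theorem 2). It makes an optimistic bandit algorithm efficient against the true optimum (Corollary 1).
- We show that every other reward encodes Partition, which gives a complexity dichotomy (Corollary 2).
- Without costs or bonuses, we prove that plurality agreement is NP-hard with four answers (Theorem 4), and that entropy minimization is W[1]-hard in the alphabet size (Theorem 5).

Section II reviews earlier work and Section III sets up the problem. Section IV gives the algorithm and its analysis, Section V gives the converse results, and Section VI concludes.

## II. Related Work

The entropy objective comes from [1]. Earlier bandit methods [2, 3] assess workers by agreement with an aggregated vote. Summing agreement with the most frequent answer over a committee gives the plurality count studied here.

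Combinatorial bandit algorithms for nonlinear rewards [4–6] assume an offline optimization oracle. Harada, Kawase and Sumita [7] obtain $\widetilde O(\sqrt{WpT})$ regret over $T$ rounds without monotonicity, using a dynamic program on a decision tree that is exponentially large for committee selection. We determine when an efficient exact oracle exists.

For teams of independent random variables, Kleinberg and Raghu [8] study approximation by individual test scores. Mehta et al. [9] prove NP-hardness and give an approximation scheme for the expected maximum. Li and Deshpande [10] approximate expected utilities of sums. We know of no earlier exact polynomial algorithm for expected empirical entropy, and no earlier classification of rewards on vote counts.

The closest structural results concern convex functions of *deterministic* vector sums. There, optimal partitions are separated by hyperplanes and can be enumerated in fixed dimension [11, 12]. Minimum-impurity partitions [13] are an entropy example. Our objective is instead a degree-$N$ polynomial in the selected distributions. To handle it, we condition on all but two workers, as Hoeffding did for independent trials [14]. We then use the averaging argument behind the extension theorems for monotone operators of Minty [15] and Debrunner and Flor [16].

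Reducing Partition to a concave function of a sum is a standard idea. Our contribution on that side is to extract such a function from any violation of the Euclidean condition. Theorem 5 rests on recent hardness results for zonotopes [17, 18].

## III. Preliminaries

### A. System Overview

There are workers $\mathcal W=\{1,\dots,W\}$ and answers $\{1,\dots,p\}$, with $p\ge2$. As in [1], worker $i$ draws an answer from a distribution $\Pi_i\in\mathbb R^p$. Answers are independent.

A *committee* is a set $S\subseteq\mathcal W$ of size $N$, where $2\le N<W$. The *tally* $n(S)\in\mathbb Z_{\ge0}^p$ of a set of workers counts their votes for each answer. We write $e_k$ for the $k$th unit vector, and $s(I)=\sum_{i\in I}s_i$ for sums of numbers or vectors. Logarithms are natural.

### B. Problem Description

A *reward* is any real function $f$ on tallies with $N$ votes. The negative empirical entropy of [1] is

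$$\widehat G(n)=\log\frac pN+\frac1N\sum_{k=1}^p\phi(n_k),\qquad \phi(x)=x\log x,\quad\phi(0)=0. \tag{1}$$

The *plurality count* is $\max_k n_k$. Each worker also has an *offset* $b_i\in\mathbb R$, which may be an exploration bonus or the negative of a wage.

**Definition 1.** *The selection problem is to find a committee maximizing*

$$V(S)=\mathbb E f(n(S))+b(S). \tag{2}$$

*A committee $S$ is* ranked *if there is $g\in\mathbb R^p$ such that*

$$\langle g,\Pi_i\rangle+b_i\ \ge\ \langle g,\Pi_j\rangle+b_j\qquad\text{for all } i\in S,\ j\notin S.$$

The one-round problem of [1] is the case $f=\widehat G$ and $b=0$. When $b=0$, the choice $g=0$ ranks every committee, so Theorem 1 also provides strict forms of ranking.

Algorithms receive rational distributions and offsets. Since (1) involves logarithms, *solving in polynomial time* means finding a committee within $2^{-K}$ of the optimum in time polynomial in $K$ and the input length. For a reward given by a rational table, this is equivalent to exact optimization.

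### C. Euclidean Rewards

For a tally $m$ with $N-2$ votes, define the symmetric $p\times p$ matrix

$$M_m(k,l)=f(m+e_k+e_l).$$

**Definition 2.** *A reward is* Euclidean *if $z^\top M_mz\ge0$ for every such $m$ and every $z\in\mathbb R^p$ with $\sum_kz_k=0$.*

The name comes from Schoenberg's criterion [19]. The condition says that, for each $m$, the numbers

$$f(m+2e_k)+f(m+2e_l)-2f(m+e_k+e_l)$$

are the squared distances between $p$ points of a Euclidean space.

**Lemma 1.** *If $f(n)=\sum_k\phi_k(n_k)$ and every $\phi_k$ is convex on $\{0,\dots,N\}$, then $f$ is Euclidean.*

*Proof.* With $\Delta$ denoting the forward difference,

$$M_m(k,l)=f(m)+\Delta\phi_k(m_k)+\Delta\phi_l(m_l)+\mathbb I\{k=l\}\Delta^2\phi_k(m_k),$$

where $f(m)$ is given by the same sum. For $z,z'$ with coordinate sum zero, this gives

$$z^\top M_mz'=\sum_kz_kz'_k\,\Delta^2\phi_k(m_k). \tag{3}$$

Now take $z'=z$. □

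Thus $\widehat G$ is Euclidean. So are the number of agreeing pairs, the indicator of unanimity, and minus the number of distinct answers. The plurality count is Euclidean for $p=2$, where it equals $N/2+|n_1-N/2|$.

For $p\ge3$ and $N\ge8$, the plurality count is not Euclidean. Write $N-2=2c+r$ with $r\in\{0,1\}$, and take $m=(c,c,r,0,\dots,0)$. After subtracting $c$ from each entry, the leading block of $M_m$ is

$$\begin{pmatrix}2&1&1\\1&2&1\\1&1&0\end{pmatrix}. \tag{4}$$

Its quadratic form at $(1,1,-2)$ equals $-2$.

## IV. Algorithm Design and Analysis

### A. Greedy Selection

The factor $1-1/e$ in [1] is based on submodularity, but $\widehat G$ is neither monotone nor submodular as a set function. A vote for the second answer lowers it at the tally $(1,0)$ and raises it at $(1,1)$.

Greedy selection can in fact lose almost everything, even when it starts from the best pair. Let $p=2$. Take two workers who always answer 1, $N$ fair coins, and $N$ workers who answer 2 with probability $0.99$.

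Greedy starts with the first two. A further vote for 1 is then always worth more in expectation than a vote for 2, so it adds only coins. Bounding relative entropy by $\chi^2$ shows that its value is at most $\mathbb E(2n_1/N-1)^2=(N+2)/N^2$. By Jensen's inequality, the last $N$ workers have value above $0.6$.

### B. Hyperplane Selection Algorithm

Represent worker $i$ by the point $x_i=(\Pi_i,b_i)$, and let $d$ be the dimension of the affine hull of these points. Then $d\le p$, and $d\le p-1$ when there are no offsets. If $d=0$, every committee is optimal. Otherwise, choose coordinates identifying the hull with $\mathbb R^d$.

To remove degeneracies, we use the symbolic perturbation of [20]:

$$y_i=x_i+\eta\mu_i,\qquad \mu_i=(i,i^2,\dots,i^d).$$

The orientation determinant of any $d+1$ of these points is a polynomial in $\eta$. Its leading coefficient is a nonzero Vandermonde determinant. For all small $\eta>0$, the points are therefore in general position, and each orientation is the sign of the lowest nonzero coefficient. No numerical value of $\eta$ is needed.

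**Algorithm 1: Hyperplane Selection**

```
1  foreach set J of d workers do
2      foreach open side of the hyperplane through {y_j : j in J} do
3          U <- the workers whose points y_i lie on that side;
4          foreach subset J' of J with |U| + |J'| = N do
5              add U ∪ J' to the candidate list;
6  return a candidate with the largest value V;
```

The list does not depend on the reward. We will show that it contains an optimum for every Euclidean reward.

### C. Performance Analysis

Fix a committee $S$. For $i\in S$, define the leave-one-out vector $g^i\in\mathbb R^p$ by

$$g^i_k=\mathbb E f\big(n(S\setminus\{i\})+e_k\big).$$

The loss from replacing $i\in S$ by $j\notin S$ is

$$L_{ij}=V(S)-V\big((S\setminus\{i\})\cup\{j\}\big)=\langle g^i,\Pi_i-\Pi_j\rangle+b_i-b_j. \tag{5}$$

In an optimal committee, each member therefore weakly beats every outsider under that member's own vector $g^i$. The next lemma lets us replace these $N$ vectors by a single one.

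For a probability vector $\alpha$ on workers, write $\Pi_\alpha=\sum_i\alpha_i\Pi_i$, and define $b_\alpha$ and $g^\alpha$ in the same way.

**Lemma 2.** *Let $f$ be Euclidean. For probability vectors $\alpha$ on $S$ and $\beta$ on $\mathcal W\setminus S$,*

$$\langle g^\alpha,\Pi_\alpha-\Pi_\beta\rangle+b_\alpha-b_\beta\ \ge\ \sum_{i,j}\alpha_i\beta_jL_{ij}. \tag{6}$$

*Proof.* For distinct $i,h\in S$, put $M=\mathbb E M_{n(S\setminus\{i,h\})}$. By independence, $g^i=M\Pi_h$ and $g^h=M\Pi_i$. The vector $\Pi_i-\Pi_h$ has coordinate sum zero, so

$$\langle g^i-g^h,\Pi_i-\Pi_h\rangle=-(\Pi_i-\Pi_h)^\top M(\Pi_i-\Pi_h)\le0. \tag{7}$$

Multiplying by $\alpha_i\alpha_h/2$ and summing over $i,h$ gives

$$\sum_i\alpha_i\langle g^i,\Pi_i\rangle\le\langle g^\alpha,\Pi_\alpha\rangle .$$

By (5), the right side of (6) equals

$$\sum_i\alpha_i\langle g^i,\Pi_i\rangle-\langle g^\alpha,\Pi_\beta\rangle+b_\alpha-b_\beta,$$

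and the claim follows. □

**Theorem 1.** *Let $f$ be Euclidean.*

*(a) For every committee $S$, there is a convex combination $g$ of its leave-one-out vectors such that*

$$\min_{i\in S}\big(\langle g,\Pi_i\rangle+b_i\big)-\max_{j\notin S}\big(\langle g,\Pi_j\rangle+b_j\big)\ \ge\ \min_{i\in S,\,j\notin S}L_{ij}.$$

*In particular, every optimal committee is ranked, and a unique optimum is ranked strictly.*

*(b) There are an optimal committee $S$ and a linear functional $\psi$ such that $\psi(x_i)>\psi(x_j)$ whenever $i\in S$, $j\notin S$ and $x_i\ne x_j$.*

*Proof.* (a) Consider the zero-sum game in which the maximizer chooses $h\in S$ and the minimizer chooses a pair $(i,j)\in S\times(\mathcal W\setminus S)$. The payoff is

$$\langle g^h,\Pi_i-\Pi_j\rangle+b_i-b_j.$$

Against a mixed strategy with marginals $\alpha$ and $\beta$, the maximizer can play $\alpha$. By Lemma 2, this earns at least $\min L_{ij}$. The minimax theorem gives one mixed strategy $\alpha^*$ that earns this much against every pair. Take $g=g^{\alpha^*}$.

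(b) Choose a linear functional $\ell$ taking distinct values on distinct points $x_i$. Among the optimal committees, let $S$ maximize $\sum_{i\in S}\ell(x_i)$. Let $E$ be the set of pairs $(i,j)$ with $i\in S$, $j\notin S$ and $x_i\ne x_j$. We may assume that $E$ is nonempty.

Suppose that a probability vector $\gamma$ on $E$ satisfies

$$\sum_{(i,j)\in E}\gamma_{ij}(x_i-x_j)=0. \tag{8}$$

Its marginals $\alpha,\beta$ make the left side of (6) zero. All the $L_{ij}$ are nonnegative, so $L_{ij}=0$ whenever $\gamma_{ij}>0$. Each such swap gives another optimal committee. The choice of $S$ and $\ell$ then forces $\ell(x_i)>\ell(x_j)$ for each of these pairs, and applying $\ell$ to (8) gives a contradiction.

Hence $0$ lies outside the convex hull of $\{x_i-x_j:(i,j)\in E\}$. Strict separation gives $\psi$. □

The index in (a) is the worker's offset plus the expected reward when an independent copy of the worker fills a randomly vacated seat. The seat has the same distribution $\alpha^*$ for all workers.

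**Theorem 2.** *For every Euclidean reward, Algorithm 1 returns an optimal committee from at most $2^{d+1}\binom Wd$ candidates. For fixed $p$, it uses $O(W^d(W+N^p))$ arithmetic operations, and $O(W^d(W+N^2))$ for entropy. It solves the problem in polynomial time for entropy and for rewards given by rational tables.*

*Proof.* Take $S$ and $\psi$ from Theorem 1(b), in the coordinates of $\mathbb R^d$. The inequalities are strict, so we may perturb $\psi$ until the values $\psi(\mu_i)$ are distinct.

Workers with the same point $x_i$ are interchangeable. Within each such class, we may therefore assume that the selected workers have the largest values of $\psi(\mu_i)$. For all small $\eta$, it follows that $\psi(y_i)>\psi(y_j)$ for every $i\in S$ and $j\notin S$.

Consider the affine functions on $\mathbb R^d$ that are nonnegative at $y_i$ for $i\in S$ and nonpositive at the other points. They form a nonzero polyhedral cone in $\mathbb R^{d+1}$. The cone is pointed because the points span $\mathbb R^d$ affinely, so it has an extreme ray. A nonzero function on that ray vanishes on a set $J$ of $d$ points, and by general position on no others. Thus $S$ consists of the workers on its positive side together with a subset of $J$. So $S$ is a candidate.

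Each candidate takes $O(W)$ operations to construct. Adding its workers one at a time computes the distribution of its tally in $O(N^p)$ operations. For entropy, (1) requires only the $p$ marginal distributions, which take $O(N^2)$ operations. All these probabilities have polynomial bit length, and the logarithms can be evaluated to the required precision in polynomial time. □

For binary answers without offsets, Theorem 1(b) leaves just two candidates: the $N$ workers most likely to answer 1, and the $N$ least likely. The exact benchmark for the 164-worker model in [1] thus needs one sort and two evaluations.

*Remark.* The same results hold when tasks have a hidden true label, as in the Dawid–Skene model [21]. Suppose that label $t$ has probability $\omega_t$ and that answers are independent given $t$. Concatenate the conditional distributions into $\Pi_i$, and concatenate the conditional leave-one-out vectors, weighted by $\omega_t$, into $g^i$. Inequality (7) holds label by label, so the proofs carry over with $d\le p(p-1)+1$.

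We now return to the online problem of [1], with reward $\widehat G$, unknown distributions, and available sets $\mathcal W_t$ of size at least $N$. Let $T_i$ count the past answers of worker $i$, and let $\widehat\Pi_i$ be their empirical distribution, chosen arbitrarily if $T_i=0$. Put $\Lambda=p+\log(WT^2)$. In each round, run Algorithm 1 to accuracy $1/T$ on the available workers, with distributions $\widehat\Pi_i$ and offsets

$$b_i=\frac{1+\log N}{N}\sqrt{\frac{\Lambda}{\max(1,T_i)}},$$

each rounded up to a rational at most twice as large.

**Corollary 1.** *For fixed $p$, this policy takes polynomial time per round. Its expected regret against the best available committees is $O\big(\log N\sqrt{\Lambda WT/N}\big)$.*

The proof, in Appendix A, is the usual optimism argument [4]. The new ingredient is that the optimistic committee can be computed.

## V. Converse and Hardness Results

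### A. Non-Euclidean Rewards

All our reductions use one expansion. Fix some workers, whom we call *anchors*, and add $\nu\ge2$ further workers. The expected reward is a symmetric multilinear form $\Phi$ in the $\nu$ added distributions. Given a base distribution $\pi$, put

$$A(v)=\Phi(v,\pi,\dots,\pi),\qquad B(v,v')=\Phi(v,v',\pi,\dots,\pi).$$

**Lemma 3.** *If $|f|\le F$ and $\|v_i\|_1\le\delta\le1/\nu$ for all $i$, then*

$$\Phi(\pi+v_1,\dots,\pi+v_\nu)=\Phi(\pi,\dots,\pi)+\sum_iA(v_i)+\sum_{i<j}B(v_i,v_j)+R,$$

*where $|R|\le F(\nu\delta)^3$.*

*Proof.* Expand by multilinearity. A term containing $t$ of the vectors $v_i$ has absolute value at most $F\delta^t$, and

$$\sum_{t\ge3}\binom\nu t\delta^t\le(\nu\delta)^3\sum_{t\ge3}\frac1{t!}\le(\nu\delta)^3.\qquad\square$$

We also use the following identity. If $B(z,z)=-2\sigma$ and $|I|=\nu$, then

$$\sum_{\substack{i<j\\ i,j\in I}}B(u+s_iz,u+s_jz)=\binom\nu2B(u,u)-\sigma s(I)^2+\tau(I), \tag{9}$$

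where

$$\tau_i=(\nu-1)B(u,z)s_i+\sigma s_i^2. \tag{10}$$

**Theorem 3.** *Let $f$ be a reward for committees of size $N$ that is not Euclidean.*

*(a) Some instance has a unique optimal committee that is not ranked.*

*(b) Suppose that $p$ is fixed and $f$ is given by a rational table. Every Partition instance with $q\le N/p$ numbers reduces in polynomial time to a selection instance for $f$ with $N+q$ workers.*

*Proof.* Choose $m$ and a rational $z$ with $\sum_kz_k=0$, $\|z\|_\infty\le1$ and $z^\top M_mz=-2\sigma<0$. For a rational table, these can be found in polynomial time by symmetric Gaussian elimination on each of the forms.

Relabel the answers so that $m_p$ is the largest entry of $m$. Put $\nu=m_p+2$, so that $\nu\ge N/p$. For each $k<p$, create $m_k$ anchors who always answer $k$. There are $N-\nu$ anchors in total. With $\pi=e_p$, we have $B(v,v')=v^\top M_mv'$.

Let $u=\sum_{k<p}(e_k-e_p)$. Given a list of more than $\nu$ numbers $s_i\in[-1,1]$, create one *flexible* worker for each, with

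$$\Pi_i=e_p+\varepsilon(u+s_iz),\qquad b_i=-\varepsilon s_iA(z)-\varepsilon^2\tau_i. \tag{11}$$

These are probability distributions when $0<\varepsilon\le1/(3p\nu)$.

Let $F=\max|f|$. Give each anchor the offset $1+2F+\max_i|b_i|$, with the maximum taken over flexible workers. Replacing a flexible worker by a missing anchor then increases $V$. So every optimal committee consists of all the anchors and a set $I$ of $\nu$ flexible workers.

Since $\|u+s_iz\|_1\le3p$, Lemma 3 and (9) show that such a committee has value

$$C-\sigma\varepsilon^2s(I)^2+R_I,\qquad |R_I|\le F(3p\nu\varepsilon)^3,$$

where $C$ does not depend on $I$. Given $\theta>0$, require also that $2F(3p\nu)^3\varepsilon\le\sigma\theta$. Every optimal committee then satisfies

$$s(I)^2\le\min_{|I'|=\nu}s(I')^2+\theta. \tag{12}$$

(a) Use the numbers $-1,\ 1/2,\ 1$ and $\nu-2$ zeros, with $\theta=1/8$. Exactly one flexible worker is omitted. Omitting $1/2$ gives $s(I)=0$, and any other choice gives $s(I)^2\ge1/4$. So the unique optimum omits the worker with $s_i=1/2$.

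By (10) and (11), every index $\langle g,\Pi_i\rangle+b_i$ is a strictly concave quadratic in $s_i$ on the flexible workers. Its value at $1/2$ therefore exceeds the smaller of its values at $-1$ and $1$. Hence the optimum is not ranked.

(b) Let $w_1,\dots,w_q$ be positive integers with sum $Z$. Append $\nu$ zeros, and put

$$s_i=\frac{w_i}Z-\frac1{2\nu},\qquad \theta=\frac1{8Z^2}.$$

For $|I|=\nu$, the sum $s(I)=w(I)/Z-1/2$ is a multiple of $1/(2Z)$. Since $q\le\nu$, any subset of the original numbers can be padded with zeros to size $\nu$. By (12), an optimal committee has $w(I)=Z/2$ exactly when the Partition instance has a solution. All the numbers used, including $\varepsilon$, can be chosen with polynomial bit length. □

Theorems 1(a) and 3(a) answer our question: **every instance has a ranked optimal committee if and only if the reward is Euclidean.** The same condition governs complexity.

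**Corollary 2.** *Fix $p$. Let $(f_N)_{N\ge2}$ be rational rewards whose tables can be computed in time polynomial in $N$. Call $N$ bad if $f_N$ is not Euclidean.*

*(a) If finitely many sizes are bad, selection is solvable in polynomial time.*

*(b) If, for some constant $c$, every interval $[q,q^c]$ with $q$ large contains a bad size, selection is NP-hard.*

*(c) If infinitely many sizes are bad, a polynomial-time selection algorithm yields a polynomial-time algorithm that decides Partition correctly on all inputs of infinitely many lengths.*

*Proof.* For (a), use exhaustive search at the bad sizes and Theorem 2 elsewhere. For (b), given $q$ numbers, find a bad size in $[pq,(pq)^c]$ and apply Theorem 3(b). Partition is NP-complete [22]. For (c), on inputs of length $L$, apply Theorem 3(b) whenever $[pL,pL+p)$ contains a bad size. This happens for infinitely many $L$. □

By (4), selection for the plurality count is polynomial for $p=2$ and NP-hard for every fixed $p\ge3$.

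### B. Selection Without Offsets

The separation between entropy and plurality persists in the original model of [1], which has no offsets.

**Theorem 4.** *For every fixed $p\ge4$, finding a committee that maximizes $\mathbb E\max_kn_k(S)$ is NP-hard.*

The proof is in Appendix B. Finally, the exponent in Theorem 2 cannot be made independent of $p$.

**Theorem 5.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm finds a committee within $2^{-K}$ of the minimum expected empirical entropy in time $h(p)\cdot\mathrm{poly}(K,\text{input length})$, for any computable $h$.*

The proof is in Appendix C.

## VI. Conclusion

We characterized the rewards on vote counts for which the best committee is always the top of a linear ranking. For a fixed alphabet, these rewards admit polynomial-time selection, and every other reward encodes Partition. Empirical entropy is on the tractable side and plurality agreement is not, which gives a computational reason to prefer the objective of [1].

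Our reductions use exponentially small gaps, so they do not rule out approximation schemes. We also leave open the complexity of the plurality count with exactly three answers and no offsets.

## Appendix A: Proof of Corollary 1

For $0\le x\le N-1$, we have $0\le\Delta\phi(x)\le1+\log N$. Changing one answer therefore changes $\widehat G$ by at most $\lambda=(1+\log N)/N$. By coupling, the true and estimated expected rewards of $S$ differ by at most $\lambda\sum_{i\in S}d_{\rm TV}(\Pi_i,\widehat\Pi_i)$.

After $s\ge1$ answers, Hoeffding's inequality and a union bound over subsets of answers give

$$\mathbb P\Big[d_{\rm TV}(\Pi_i,\widehat\Pi_i)>\sqrt{\Lambda/s}\Big]\le2^pe^{-2\Lambda}.$$

Take a further union bound over workers and $s\le T$. With probability at least $1-1/T$, the estimation error of every committee $S$ is then at most $b(S)$ in every round. On this event, the regret in round $t$ is at most $2b(S_t)+1/T$.

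A worker selected $t_i$ times in total contributes at most $3\sqrt{t_i}$ to

$$\sum_t\sum_{i\in S_t}\max(1,T_i)^{-1/2}.$$

Since $\sum_it_i=NT$, this sum is at most $3\sqrt{WNT}$. The expected regret is thus at most $12\lambda\sqrt{\Lambda WNT}+1+\log p$. □

## Appendix B: Proof of Theorem 4

It suffices to treat $p=4$. We reduce from the following NP-complete form of Subset Sum: given $q$ positive integers $w_i$, a size $1\le\ell\le q$ and a target $D>0$, decide whether some $\ell$ of the integers sum to $D$.

Append copies of $D+1$ until there are $r=10q$ numbers, and let $Z$ be their sum. Put $\nu=r-\ell\ge0.9r$ and

$$s_i=\frac1{4Z}\Big(w_i-\frac{Z-D}\nu\Big)\in\Big[-\frac14,\frac14\Big].$$

For $|I|=\nu$, we have $s(I)=(D-w(I^c))/(4Z)$. So the instance has a solution exactly when some $s(I)$ is zero. Any nonzero $s(I)$ has absolute value at least $1/(4Z)$.

*The workers.* Put $c=r+200$. The anchors are:

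- $c$ workers who always answer 1, and $c$ who always answer 2;
- $c-100$ workers who always answer 3;
- 200 workers who answer 3 or 4 with probability $1/2$ each.

There will also be $r$ flexible workers, who almost always answer 4. The committee size is the number of anchors plus $\nu$.

Answer 4 receives at most $c$ votes, so it does not affect the plurality count when at most one anchor is missing. Suppose that all anchors are present and the flexible workers cast $Y_k$ votes for answer $k$. The plurality count is then

$$c+\max(Y_1,Y_2,J+Y_3),\qquad J\sim\mathrm{Bin}(200,\tfrac12)-100.$$

Write $P_j=\mathbb P[J=j]$ and $\rho=\mathbb P[J\ge0]=(1+P_0)/2$. The standard bound on the central binomial coefficient gives $P_1\le P_0<0.06$.

Take the base distribution $e_4$, and put $d_k=e_k-e_4$ for $k\le3$. The first and second differences of $\mathbb E\max(Y_1,Y_2,J+Y_3)$ at $Y=0$ are

$$A(d_k)=\rho,\qquad B(d_k,d_k)=P_1,$$

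$$B(d_1,d_2)=-\rho,\qquad B(d_1,d_3)=B(d_2,d_3)=-P_0.$$

Let $u=d_1+d_2+d_3$ and $z=d_1+d_2-2d_3$. Then $A(z)=0$ and

$$B(z,z)=-1+7P_0+6P_1=-2\sigma,\qquad\text{with }\sigma>0.1.$$

With $\tau_i$ as in (10), define the flexible workers by

$$\Pi_i=e_4+\varepsilon(u+s_iz)-\varepsilon^2\frac{\tau_i}\rho\,d_3.$$

The last term takes over the role of the offset. Below, $O^*$ hides factors polynomial in $r$ and independent of the $w_i$. Since $\tau_i=O(r)$, these are distributions whenever $\varepsilon r$ is below a small absolute constant.

*Committees containing all anchors.* Let $V_0=c+\mathbb E\max(0,J)$. By Lemma 3 and (9), the committee with flexible set $I$ has value

$$V_0+3\rho\nu\varepsilon+\varepsilon^2\Big(\binom\nu2B(u,u)-\sigma s(I)^2\Big)+O^*(\varepsilon^3). \tag{13}$$

This is at least $V_0+2.7\rho r\varepsilon-O^*(\varepsilon^2)$.

*Committees missing an anchor.* Adding workers never lowers the plurality count. It therefore suffices to bound the value of all workers except one anchor.

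Suppose that this anchor always answers 1. The count becomes $c+\max(Y_1-1,Y_2,J+Y_3)$, whose mean at $Y=0$ is still $V_0$. A single flexible vote for 1 now gains nothing, while a single vote for 2 or 3 gains $\rho$. The value is

$$V_0+\rho\varepsilon\sum_{i=1}^r(2-s_i)+O^*(\varepsilon^2)\le V_0+2.25\rho r\varepsilon+O^*(\varepsilon^2).$$

An anchor who always answers 2 is symmetric.

For any other anchor, removal at $\varepsilon=0$ lowers the count by one exactly when that anchor answers 3 and $J\ge1$. This has probability $(1-P_0)/2$ for a deterministic anchor and $1/4$ for a random one. The value is therefore at most $V_0-1/4+O^*(\varepsilon)$.

Choose $\varepsilon=Z^{-2}r^{-C}$ for a sufficiently large absolute integer $C$. Every optimal committee then contains all anchors, and the error in (13) is less than $\sigma\varepsilon^2/(32Z^2)$. Hence an optimal committee has $s(I)=0$ exactly when the Subset Sum instance has a solution. The construction has polynomial size. □

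## Appendix C: Proof of Theorem 5

We use the following result [17, 18]. Given $a_1,\dots,a_r\in\mathbb Z^k$ and a threshold, deciding whether $\max_I\|a(I)\|_2^2$ reaches the threshold is W[1]-hard with parameter $k$. This is Euclidean norm maximization over the zonotope $\sum_i[0,a_i]$, with denominators cleared.

Assume that $r\ge2$ and some $a_i$ is nonzero. Append $r$ zero vectors, and let $W=2r$ and $N=r$. The sums over committees are then exactly the original subset sums. Put $L=2\max_i\|a_i\|^2$ and

$$v_i=\Big(a_i,\ L+\frac{\|a_i\|^2}{2(N-1)L}\Big)\in\mathbb Q^{k+1}.$$

For every committee $S$, summing over ordered pairs of distinct members gives

$$\sum_{i\ne j}\langle v_i,v_j\rangle=\|a(S)\|^2+N(N-1)L^2+\sum_{i\ne j}\frac{\|a_i\|^2\|a_j\|^2}{4(N-1)^2L^2}.$$

The last sum lies in $[0,1/8]$.

Let $p=2k+2$, let $\pi$ be uniform, and set $\Pi_i=\pi+\varepsilon(v_i,-v_i)$. Apply Lemma 3 to $\widehat G$ with no anchors. By symmetry, $A$ vanishes on vectors with coordinate sum zero. On such vectors, (3) gives $B(v,v')=\kappa\langle v,v'\rangle$, where

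$$\kappa=\frac1N\,\mathbb E\,\Delta^2\phi\big(\mathrm{Bin}(N-2,1/p)\big)\ge\frac1{N^2}.$$

The inequality holds because $\phi''\ge1/N$ on $(0,N]$.

Choose $\varepsilon$ of polynomial bit length so that the $\Pi_i$ are distributions and Lemma 3 applies with remainder at most $\varepsilon^2/(8N^2)$. Then

$$V(S)=C+\kappa\varepsilon^2\big(\|a(S)\|^2+\xi_S\big),\qquad|\xi_S|\le\tfrac14,$$

with $C$ independent of $S$. Since $\|a(S)\|^2$ is an integer, every committee within $\varepsilon^2/(4N^2)$ of the optimum maximizes it. This accuracy needs only polynomially many bits, and $p$ depends only on $k$. □
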